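\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newcommand{\Cex}{C^{\mathrm{ex}}}
\newcommand{\ba}{\boldsymbol{\alpha}}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\F}{\mathbb{F}}

\begin{document}

\title{The Overhead of Exact Repair in Heterogeneous Storage Systems with Helper-Dependent Bandwidths}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study exact repair in $(n,k,d)$ storage systems in which node $i$ stores at most $\alpha_i$ and sends at most $\beta_i$ whenever it helps in a repair. Ernvall, El Rouayheb, Hollanti and Poor found the capacity $C$ of such a system under functional repair, and left open whether the result extends to exact repair. We prove, for all parameters, that exact repair attains $C$ with no extra storage once every $\beta_i$ is doubled. No factor below $2$ works for all systems. Doubling the storage instead also suffices, and so exact repair attains $2C/3$ with no extra resources. For the systems with $k=d$, and for those with equal node sizes or equal bandwidths, we determine all pairs of storage and bandwidth factors that always suffice. In these classes the worst-case ratio of exact to functional capacity is $(3+\sqrt5)/6\approx0.873$. The optimality statements use a converse of Tian for homogeneous systems.
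\end{abstract}

\section{Introduction}

A distributed storage system (DSS) keeps a file on $n$ unreliable nodes so that any $k$ of them can deliver it and any $d$ of them can rebuild a lost node. Dimakis \emph{et al.} \cite{DGWWR} determined how large the file can be when the rebuilt node only has to preserve these properties. This is functional repair. In practice one prefers exact repair, which restores the lost data itself, so that the code never changes. Exact repair can have strictly smaller capacity \cite{Tian433}.

The size of this loss is now well understood when all nodes are alike. Systems assembled from peers, caches or several generations of hardware have nodes that differ both in size and in upload bandwidth. For such systems Ernvall, El Rouayheb, Hollanti and Poor gave a formula for the functional-repair capacity $C$ and a simple lower bound $C'_{\min}$ \cite[Ths.~8 and~5]{EEHP}. They observed that their average-resource upper bound carries over to exact repair, and left open whether these two results do \cite[App.~A]{EEHP}. By \cite{Tian433} they cannot carry over unchanged. We ask how much they must be weakened, and whether very unequal nodes can make the loss much worse.

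\paragraph*{Contributions}
We work throughout in the model of those two theorems, where the bandwidth depends only on the helper. Our first result is that doubling the bandwidths lets exact repair reach $C$ on the original disks, for all $(n,k,d)$ and all node parameters. The factor $2$ is the best universal one. We also show that doubling the disks lets exact repair reach $C$ with the original bandwidths. Hence the formula for $C$ gives the exact-repair capacity to within a factor $3/2$.

Next, we find every pair of storage and bandwidth factors that always lets exact repair reach $C'_{\min}$. The same pairs are the answer for $C$ when $k=d$. In both cases the worst systems turn out to be homogeneous. For $C$ with $k<d$ and arbitrary nodes, our results are sharp only at the point of no extra storage.

The proofs run opposite to the averaging argument of \cite{EEHP}, which adds up heterogeneous systems to obtain a homogeneous one. We cut one heterogeneous system into a nested chain of homogeneous layers. When $k<d$ a user may miss some layers entirely, so we couple the layers in a way that needs no additional repair traffic.

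\paragraph*{Related work}
For homogeneous systems with $k=d=n-1$, Ernvall \cite{Ern} padded smaller codes with empty nodes and obtained, for large $n$, at least about $8/9$ of the functional capacity at a discrete set of operating points. Goparaju \emph{et al.} \cite{GEC} also built codes from smaller minimum storage regenerating (MSR) codes. The best known homogeneous codes are the cascade codes of Elyasi and Mohajer \cite{EM}. Tian proved that their tradeoff is optimal among all codes when $k=d$ \cite{TianK}, extending \cite{MT}, and among linear codes in general \cite{TianL}. Our impossibility statements are short consequences of \cite{TianK}. What is new is the matching achievability for heterogeneous systems.

Earlier heterogeneous exact-repair constructions treat a single super-node \cite{VYL}, uncoded repair from prescribed helpers \cite{YSC}, or unequal downloads at the MSR point \cite{PB}. We know of none that guarantees a constant fraction of $C$ for all node parameters. Our coupled code is built from the MSR code of Ye and Barg \cite{YB} and uses the idea of piggybacking \cite{RSR}. Layers of Ye--Barg codes were linked for a different purpose in \cite{LWLJ}.

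\paragraph*{Organization}
Section~\ref{sec:model} fixes the model and Section~\ref{sec:results} states the results. Section~\ref{sec:double} introduces the layers and proves the bandwidth-doubling theorem. Section~\ref{sec:region} determines the optimal factors, and Section~\ref{sec:concl} lists open problems. The Appendix contains the longer proofs.

\section{Model}\label{sec:model}

Let $1\le k\le d\le n-1$, and put $r=n-d$ and $[n]=\{1,\dots,n\}$. Node $i$ has storage $\alpha_i\ge0$ and bandwidth $\beta_i\ge0$, with $\alpha_1\le\dots\le\alpha_n$. We write $\ba,\bb$ for the two vectors, $\alpha(J)=\sum_{i\in J}\alpha_i$ (likewise for other vectors), and $x^+=\max\{x,0\}$.

In an \emph{exact-repair code}, the content of each node is a function of a uniformly distributed file, and any $k$ nodes determine the file. For each node $j$ and each set $S$ of $d$ other nodes, every $i\in S$ computes a message from its own content, and these messages determine the content of $j$. The code stores $M$ on $(\ba,\bb)$ if, in some common unit, the file has entropy $M$, node $i$ has entropy at most $\alpha_i$, and each message sent by $i$ has entropy at most $\beta_i$. Let $\Cex(\ba,\bb)$ be the supremum of such $M$. The alphabet size is unrestricted.

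The function $\Cex$ is nondecreasing and scales linearly with $(\ba,\bb)$. Running codes side by side shows that it is superadditive, and hence concave.

The functional-repair capacity is \cite[Th.~8]{EEHP}
\begin{equation}\label{eq:C}
C(\ba,\bb)=\min\sum_{i=1}^k\min\{\alpha_{f_i},\beta(S_i)\},
\end{equation}
where the outer minimum is over distinct nodes $f_1,\dots,f_k$ and sets $S_i\subseteq[n]\setminus\{f_1,\dots,f_i\}$ of size $d+1-i$. Exact repair is a special case of functional repair, so $\Cex\le C$. If $\gamma_i$ is the sum of the $d+1-i$ smallest bandwidths, the lower bound on $C$ in \cite[Th.~5]{EEHP} is
\[
C'_{\min}(\ba,\bb)=\sum_{i=1}^k\min\{\alpha_i,\gamma_i\}.
\]
Both $C$ and $C'_{\min}$ are continuous and scale linearly. By rational approximation from below, it suffices to prove our lower bounds on $\Cex$ for integer vectors $\ba,\bb$. We may also multiply both vectors by any positive integer.

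For integers $b\ge1$ let $T_b=\{i:\beta_i\ge b\}$. For integers $u\ge0$ and $e$, and real $a\ge0$, define
\begin{align*}
\phi(u,e)&=\sum_{i=0}^{u-1}(e-i)^+,\\
\Gamma(u,e,a)&=\sum_{i=0}^{u-1}\min\{a,(e-i)^+\}.
\end{align*}
Thus $\Gamma(k,d,a)$ is the functional capacity of a homogeneous DSS with storage $a$ and bandwidth $1$ per helper.

\section{Main Results}\label{sec:results}

The first two theorems hold for every DSS in this model.

\begin{theorem}\label{th:bw}
For all $(n,k,d)$ and all $\ba,\bb$,
\[
\Cex(\ba,2\bb)\ge C(\ba,\bb).
\]
The statement is false with any smaller constant in place of~$2$.
\end{theorem}

\begin{theorem}\label{th:st}
For all $(n,k,d)$ and all $\ba,\bb$,
\[
\Cex(2\ba,\bb)\ge C(\ba,\bb).
\]
\end{theorem}

Superadditivity now gives $\Cex(3\ba,3\bb)\ge2C(\ba,\bb)$.

\begin{corollary}\label{cor:23}
Every DSS in this model has $\frac23C\le\Cex\le C$.
\end{corollary}

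The next theorem describes how extra storage can be exchanged for extra bandwidth.

\begin{theorem}\label{th:region}
For $\lambda,\sigma>0$ the following are equivalent.
\begin{enumerate}
\item[(i)] For every integer $m\ge0$,
\begin{equation}\label{eq:region}
m(\lambda-1)+\sqrt{2\sigma\,\frac{m+2}{m+1}}\ \ge\ 2.
\end{equation}
\item[(ii)] $\Cex(\lambda\ba,\sigma\bb)\ge C(\ba,\bb)$ for every DSS with $k=d$.
\item[(iii)] $\Cex(\lambda\ba,\sigma\bb)\ge C'_{\min}(\ba,\bb)$ for every DSS.
\item[(iv)] $\Cex(\lambda\ba,\sigma\bb)\ge C(\ba,\bb)$ for every DSS in which all the $\alpha_i$ are equal or all the $\beta_i$ are equal.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:const}
Every DSS in this model satisfies
\begin{align*}
\Cex(\ba,\bb)&\ge\tfrac{3+\sqrt5}{6}\,C'_{\min}(\ba,\bb),\\
\Cex\big((3-\sqrt3)\ba,\bb\big)&\ge C'_{\min}(\ba,\bb).
\end{align*}
In the classes of (ii) and (iv), $C'_{\min}$ can be replaced by $C$. In each of these statements the constant is best possible.
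\end{corollary}

\section{Exact Repair with Twice the Bandwidth}\label{sec:double}

\subsection{Homogeneous Layers}

Theorems~\ref{th:bw}, \ref{th:st} and~\ref{th:region}(ii) rest on the following decomposition, proved in Appendix~\ref{app:layers}.

\begin{theorem}\label{th:layers}
Let $\ba,\bb$ be integer vectors. After multiplying both by a suitable positive integer, there are integers $N\ge0$ and $a_1\ge\dots\ge a_N\ge1$ with the following properties. Put $t_b=a_1+\dots+a_b$ and $t_0=0$, and for $1\le b\le N$ put
\[
L_b=\{i:\alpha_i\ge t_b,\ \beta_i\ge b\},\qquad d_b=|L_b|-r.
\]
\begin{enumerate}
\item[(a)] $a_b\le d_b$ for every $b$.
\item[(b)] Every $\alpha_i\le t_N$ is one of $t_0,\dots,t_N$.
\item[(c)] For every $J\subseteq[n]$ with $|J|\le k$,
\begin{equation}\label{eq:layers}
C\le\alpha(J)+\sum_{b=1}^N\Gamma(k-|J|,d_b,a_b).
\end{equation}
\end{enumerate}
\end{theorem}

Layer $b$ takes storage $a_b$ and bandwidth $1$ from each node of $L_b$. The sets $L_b$ decrease with $b$, and their definition gives
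\begin{equation}\label{eq:fit}
\sum_{b:\,i\in L_b}a_b\le\alpha_i,\qquad |\{b:i\in L_b\}|\le\beta_i.
\end{equation}
A set of $d$ nodes omits $r$ nodes, so it contains at least $d_b$ members of $L_b$. Viewed as a homogeneous $(|L_b|,d_b,d_b)$ system, the layer has functional capacity
\[
v_b=\Gamma(d_b,d_b,a_b)=a_b\Big(d_b+1-\frac{a_b+1}{2}\Big).
\]
For every $u$ we have
\begin{equation}\label{eq:Gamma}
\Gamma(u,d_b,a_b)\le\min\{ua_b,v_b\}.
\end{equation}

\subsection{Example \& Proof of Theorem~\ref{th:bw}}

\begin{example}
Let $(n,k,d)=(6,4,5)$. Take four small nodes with $(\alpha_i,\beta_i)=(5,1)$ and two large nodes with $(\alpha_i,\beta_i)=(10,6)$. Formula \eqref{eq:C} gives $C=19$. One layer lies on all six nodes and has $a_1=d_1=5$. Five more lie on the two large nodes and have $a_b=d_b=1$.

On the first layer place five MSR codewords of length $6$ and dimension $3$. They store $15$ units and need $5/3$ units from each helper. On the other layers replicate five further units. A user who contacts the four small nodes gets only $15$ units.

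However, this user reads four symbols of each codeword of dimension three, and can therefore evaluate one parity check of each. We replace the zero right-hand sides of the parity checks by combinations of the five replicated units. The user now learns all $20$ units. Repair needs nothing beyond the downloads of the separate layers, because any newcomer can first obtain the replicated units from a large node.
\end{example}

In general a newcomer learns only projections of the later layers. The next lemma, proved in Appendix~\ref{app:code}, arranges for these projections to be the ones it needs.

\begin{lemma}\label{lem:code}
Let $s_1\ge\dots\ge s_R\ge1$ and $e_1,\dots,e_R$ be integers with $s_\ell\le e_\ell\le n-1$. Put $\kappa_\ell=e_\ell+1-s_\ell$, and let $0\le M\le\sum_\ell\kappa_\ell$ be an integer. There are a finite field $\F$, an integer $\Delta\ge1$, and an $M\Delta$-dimensional space of $R\times n$ arrays with entries $W_i^\ell\in\F^\Delta$ that has two properties.
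\begin{enumerate}
\item For any $j$ and any sets $S_\ell\subseteq[n]\setminus\{j\}$ of size $e_\ell$, column $j$ can be computed from $\Delta/s_\ell$ linear functionals of each entry $W_i^\ell$ with $\ell\in[R]$ and $i\in S_\ell$.
\item A set of entries, of which $k_\ell$ lie in row $\ell$, determines the array whenever
\begin{equation}\label{eq:rank}
\sum_{\ell\le t}k_\ell+\sum_{\ell>t}\kappa_\ell\ge M\quad\text{for }t=0,\dots,R.
\end{equation}
\end{enumerate}
\end{lemma}

To prove Theorem~\ref{th:bw}, take the layers of Theorem~\ref{th:layers}. If $N=0$ then $C=0$ by \eqref{eq:layers}, so assume $N\ge1$. Use $R=t_N$ rows. The $a_b$ rows with $t_{b-1}<\ell\le t_b$ belong to layer $b$, and for them we set
\[
s_\ell=\lceil a_b/2\rceil,\qquad e_\ell=d_b.
\]
These values meet the hypotheses of Lemma~\ref{lem:code}. Since $s_\ell\le(a_b+1)/2$, the numbers $\kappa_\ell$ of layer $b$ add up to at least $v_b$. Our unit is $\Delta$ field symbols, and node $i$ stores the entries $W_i^\ell$ with $\ell\le\alpha_i$.

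To repair a node from a helper set $S$, use $d_b$ members of $S\cap L_b$ for the rows of layer $b$. They store these rows, and each sends $a_b/\lceil a_b/2\rceil\le2$ units for the layer. By \eqref{eq:fit}, helper $i$ sends at most $2\beta_i$ in total.

A user contacting a set $K$ of $k$ nodes reads $k_\ell=|\{i\in K:\alpha_i\ge\ell\}|$ entries of row $\ell$. By Theorem~\ref{th:layers}(b), $k_\ell$ is constant within each layer. So is $\kappa_\ell$, and hence the left side of \eqref{eq:rank} is smallest at some $t=t_c$. Put $J=\{i\in K:\alpha_i\le t_c\}$ and $u=k-|J|$. Then
\[
\sum_{\ell\le t_c}k_\ell+\sum_{\ell>t_c}\kappa_\ell
\ge\alpha(J)+\sum_{b\le c}ua_b+\sum_{b>c}v_b\ge C,
\]
by \eqref{eq:Gamma} and \eqref{eq:layers}. Thus \eqref{eq:rank} holds with the integer $M=C$, and the case $t=0$ shows that $C\le\sum_\ell\kappa_\ell$. Lemma~\ref{lem:code} gives the required code.

The optimality of the factor $2$ follows from (ii)$\Rightarrow$(i) in Theorem~\ref{th:region}, proved below. For $\lambda=1$, condition \eqref{eq:region} says that $\sigma\ge2(m+1)/(m+2)$ for all $m$, that is, $\sigma\ge2$. \hfill$\blacksquare$

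\section{The Optimal Overhead}\label{sec:region}

Write
\[
p_m=\frac{m\lambda}{m+2},\qquad w_m=\sqrt{\frac{2\sigma}{(m+1)(m+2)}}.
\]
Condition \eqref{eq:region} is equivalent to $p_m+w_m\ge1$. If it holds for all $m$, then $\lambda\ge1$.

\subsection{Homogeneous Systems}

We use two known results.

\emph{Cascade codes} \cite{EM} (see also \cite[Sec.~2.4]{TianL}). For all $(n,k,d)$ and $1\le m\le k$ there is a homogeneous exact-repair code whose storage, bandwidth and file size are
\begin{align*}
\hat\alpha_m&=\sum_{j=0}^m\binom kj(d-k)^{m-j},\\
\hat\beta_m&=\sum_{j=1}^m\binom{k-1}{j-1}(d-k)^{m-j},\\
\hat M_m&=k\hat\alpha_m-\binom k{m+1},
\end{align*}
with $0^0=1$. For $k=1$ this is replication.

\emph{Tian's converse} \cite[Th.~1]{TianK}. Every homogeneous $(d+1,d,d)$ exact-repair code, linear or not, with storage $\alpha$, bandwidth $\beta$ and file size $M$ satisfies, for $0\le m\le d-1$,
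\begin{equation}\label{eq:tian}
\binom{m+2}2M\le(d+1)\binom{m+1}2\alpha+\binom{d+1}2\beta.
\end{equation}

\begin{lemma}\label{lem:hom}
Suppose that \eqref{eq:region} holds for all $m\ge0$. For all $(n,k,d)$ and real $a\ge0$, the homogeneous DSS with storage $\lambda a$ and bandwidth $\sigma$ has exact-repair capacity at least $\Gamma(k,d,a)$.
\end{lemma}

\begin{IEEEproof}
Let $E(x)$ be the exact-repair capacity with storage $x$ and bandwidth $1$. It is concave and nondecreasing. Put $s=d-k+1$ and $P=\phi(k,d)=k(d+s)/2$.

Pascal's rule gives $\hat\alpha_m-s\hat\beta_m=\binom{k-1}m$, and therefore
\[
(m+1)\hat M_m=k(m\hat\alpha_m+s\hat\beta_m).
\]
The case $m=k$ gives $E(s)\ge ks$. So $E(x)\ge k(mx+s)/(m+1)$ holds at $x=s$ and at $x=\hat\alpha_m/\hat\beta_m$, and hence between them. Also,
\begin{align*}
k\hat\beta_m&=\sum_{j\le m}j\binom kj(d-k)^{m-j},\\
(d-k)\hat\beta_m&\le\sum_{j<m}\binom kj(d-k)^{m-j}.
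\end{align*}
Adding these shows that $d\hat\beta_m\le m\hat\alpha_m$. Since $d/s\le k$, we obtain $E(d/m)\ge2P/(m+1)$ for all integers $1\le m\le d/s$.

In other words, $E(x)\ge2Px/(d+x)$ at $x=s$ and at every $x=d/m\ge s$. Let $\Lambda(t)$ interpolate the concave function $2t/(1+t)$ linearly between the points $t=1/m$, and let $\Lambda(t)=1$ for $t\ge1$. Then $\Lambda(t)\le2t/(1+t)$. The bound $E(x)\ge P\Lambda(x/d)$ thus holds at $s$ and at all breakpoints beyond $s$, and so for all $x\ge s$. For $x\le s$, concavity gives $E(x)\ge kx$. Therefore
\begin{equation}\label{eq:E}
E(x)\ge\min\{kx,\,P\Lambda(x/d)\}\qquad(x>0).
\end{equation}

The pieces of $\Lambda$ lie on the lines $\frac{2m}{m+2}t+\frac2{(m+1)(m+2)}$, $m\ge0$. So for each $t>0$ there is an $m$ with
\begin{equation}\label{eq:Lam}
\begin{split}
\sigma\Lambda(\lambda t/\sigma)&=2p_mt+w_m^2\\
&\ge2(p_m+w_m)t-t^2\ge2t-t^2.
\end{split}
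\end{equation}

Now let $a\in\{1,\dots,d\}$ and $t=a/d$. The ratio $\Gamma(k,d,a)/P$ is the mean of $\min\{a,j\}/j$ over $s\le j\le d$, with weights $j$. This quantity is nonincreasing in $j$, so including the indices $1\le j<s$ can only raise the mean. Hence
\begin{equation}\label{eq:fun}
\begin{split}
\frac{\Gamma(k,d,a)}P\le\frac{\Gamma(d,d,a)}{\binom{d+1}2}
&=1-\frac{(d-a)(d-a+1)}{d(d+1)}\\
&\le2t-t^2.
\end{split}
\end{equation}
Also $\Gamma(k,d,a)\le k\lambda a$. By \eqref{eq:E}--\eqref{eq:fun}, $\sigma E(\lambda a/\sigma)\ge\Gamma(k,d,a)$. This is trivial at $a=0$. It extends to all real $a\ge0$ because its right side is linear between integers and constant for $a\ge d$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{th:region}}

\emph{(i)$\Rightarrow$(ii).} Apply Lemma~\ref{lem:hom} to each layer of Theorem~\ref{th:layers}, with parameters $(|L_b|,d_b,d_b)$ and $a=a_b$. As $k=d$, every user and every helper set includes $d_b$ nodes of $L_b$. By \eqref{eq:fit} and superadditivity, $\Cex(\lambda\ba,\sigma\bb)\ge\sum_bv_b$. This is at least $C$ by \eqref{eq:Gamma} and \eqref{eq:layers} with $J=\emptyset$.

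\emph{(i)$\Rightarrow$(iii).} Put $e_b=|T_b|-r$. The sum $\gamma_i$ omits the $r+i-1$ largest bandwidths, so $\gamma_i=\sum_b(e_b-i+1)^+$. Let $\tau=\max_{i\le k}\min\{\alpha_i,\gamma_i\}$, attained at $i^*$. We may assume $\tau>0$. Since $\tau\le\gamma_1$, there is a real $y\ge0$ with $\sum_b(e_b-y)^+=\tau$.

Fix $\xi\in(0,1)$. The set $U=\{i:\alpha_i\ge\xi\tau\}$ has the form $\{z+1,\dots,n\}$ with $z<k$. For each $b$ with $e_b>z$, apply Lemma~\ref{lem:hom} on $U$ with parameters
\[
(n-z,\ \min\{k,e_b\}-z,\ e_b-z),\qquad a=(e_b-y)^+.
\]
Any $k$ nodes include $k-z$ members of $U$, so every user can decode. Any $d$ nodes include $e_b-z$ members of $U\cap T_b$, and we use only such helpers for this code. Over all $b$, each node of $U$ stores at most $\lambda\tau$ and helper $i$ sends at most $\sigma\beta_i$. The capacities add up to at least
\[
\sum_{i=z+1}^k\sum_b\big(e_b-\max\{y,i-1\}\big)^+=\sum_{i=z+1}^k\min\{\tau,\gamma_i\}.
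\]

Now average over a uniform $\xi$, which is a finite convex combination. Node $i$ stores at most $\lambda\alpha_i$, and
\[
\Cex(\lambda\ba,\sigma\bb)\ge\sum_{i=1}^k\min\{1,\alpha_i/\tau\}\min\{\tau,\gamma_i\}.
\]
If $\alpha_i\ge\tau$, the $i$th term is at least $\min\{\alpha_i,\gamma_i\}$ by the choice of $\tau$. If $\alpha_i<\tau$, then $i<i^*$, so $\gamma_i\ge\tau$ and the term equals $\alpha_i$. The sum is therefore at least $C'_{\min}$.

\emph{(iii)$\Rightarrow$(iv).} In these systems we can index the nodes so that also $\beta_1\ge\dots\ge\beta_n$. Taking $f_i=i$ in \eqref{eq:C} gives $C\le C'_{\min}$.

\emph{(ii)$\Rightarrow$(i) and (iv)$\Rightarrow$(i).} Both classes contain the homogeneous $(d+1,d,d)$ system with bandwidth $1$ and storage $a=\lfloor td\rfloor$, where $0\le t\le1$. For $d>m$, inequality \eqref{eq:tian} then forces
\[
\Gamma(d,d,a)\Big/\binom{d+1}2\le2p_m\frac ad+w_m^2.
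\]
Letting $d\to\infty$ and using the equality in \eqref{eq:fun}, we get $2t-t^2\le2p_mt+w_m^2$. If $p_m<1$, the choice $t=1-p_m$ yields $w_m\ge1-p_m$. If $p_m\ge1$ there is nothing to prove. \hfill$\blacksquare$

\subsection{Proof of Corollary~\ref{cor:const}}

For $m=0$, condition \eqref{eq:region} says $\sigma\ge1$. For $m=1$ it says $\lambda+\sqrt{3\sigma}\ge3$.

If $\sigma=1$, this requires $\lambda\ge3-\sqrt3$. At that value the left side of \eqref{eq:region} exceeds $2.16$ for $m=2$, and exceeds $3(\lambda-1)+\sqrt2>2$ for $m\ge3$.

If $\lambda=\sigma$, it requires $\lambda\ge\frac32(3-\sqrt5)=6/(3+\sqrt5)$. At that value the left side exceeds $2.03$ for $m=2$, exceeds $2.12$ for $m=3$, and exceeds $4(\lambda-1)+\sqrt{2\lambda}>2$ for $m\ge4$. Theorem~\ref{th:region} and the linear scaling of $\Cex$ complete the proof. \hfill$\blacksquare$

\section{Conclusion}\label{sec:concl}

When bandwidths depend only on the helper, the capacity formula and the lower bound of \cite{EEHP} extend to exact repair up to absolute constants. Twice the bandwidth always recovers the full functional capacity, and this factor is optimal. For $C'_{\min}$, and for $C$ when $k=d$, the universally sufficient pairs of factors are exactly those in \eqref{eq:region}.

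We have not determined whether \eqref{eq:region} suffices for $C$ when $k<d$ and both sizes and bandwidths vary. In particular, the infimum of $\Cex/C$ over all systems in the model is only shown to lie between $2/3$ and $(3+\sqrt5)/6$. Our codes use large fields and exponential sub-packetization, and smaller constructions would be of interest. Bandwidths that also depend on the failed node or the helper set are not covered.

\appendices

\section{Proof of Theorem~\ref{th:layers}}\label{app:layers}

\emph{A family of cuts.} For every $J$ with $|J|\le k$,
\begin{equation}\label{eq:cut}
C\le\alpha(J)+\sum_{b\ge1}\phi\big(k-|J|,\,|T_b\setminus J|-r\big).
\end{equation}
To see this, list $J$ first in \eqref{eq:C}, followed by the other nodes in order of decreasing bandwidth. Bound the terms of $J$ by $\alpha(J)$. For $i=|J|+1+p$, let $S_i$ consist of the nodes outside $J$ other than the first $p+r$ of them. This set is admissible, and $\beta(S_i)=\sum_b(|T_b\setminus J|-r-p)^+$. Summing over $p$ gives \eqref{eq:cut}.

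\emph{A convex program.} For integers $e$ let $q(e)=\sum_{i\ge0}(e-i)^+$, and extend $q$ to the reals by linear interpolation. It is convex. Consider the convex function
\[
\Psi(x)=\sum_i\alpha_i(1-x_i)+\sum_{b\ge1}q\big(x(T_b)-r\big)
\]
on $[0,1]^n$. Only finitely many terms are nonzero.

Standard systematic rounding shows that $\Psi$ has a minimizer in $\{0,1\}^n$. Given $x$, list the nodes by decreasing bandwidth, let $X_p$ be the sum of the first $p$ coordinates, and let $\xi$ be uniform on $[0,1)$. Replace the $p$th coordinate by $\lfloor X_p+\xi\rfloor-\lfloor X_{p-1}+\xi\rfloor\in\{0,1\}$. This preserves all means. Each $T_b$ is an initial segment of the list, so $x(T_b)$ is rounded to its floor or its ceiling. Hence the expected value of $\Psi$ is unchanged.

Fix such a minimizer. Let $A=\{i:x_i=0\}$ and $m_b=|T_b\setminus A|-r$. The sequence $m_b$ is nonincreasing. The optimality conditions for $\Psi$ provide subgradients $a_b$ of $q$ at $m_b$ such that, with $t_b=a_1+\dots+a_b$,
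\begin{equation}\label{eq:kkt}
\begin{gathered}
m_b^+\le a_b\le(m_b+1)^+\quad(b\ge1),\\
t_{\beta_i}\ge\alpha_i\ \ (i\in A),\qquad t_{\beta_i}\le\alpha_i\ \ (i\notin A).
\end{gathered}
\end{equation}
From here on we keep $A$ fixed and use only \eqref{eq:kkt}.

\emph{Normalization.} The linear system \eqref{eq:kkt} has a rational solution, say with common denominator $D$. Multiplying $\ba,\bb$ by $D$ repeats each $m_b$ exactly $D$ times, and $Da_b$ is a sum of $D$ integers from the permitted interval. So we may assume that \eqref{eq:kkt} has an integer solution. Choose one that minimizes $\sum_ba_b$.

Within each maximal run of equal values $m_b$, sort the $a_b$ in nonincreasing order. No partial sum decreases, and those at the ends of runs are unchanged. For $i\notin A$, the index $\beta_i$ is zero or the end of a run. Thus \eqref{eq:kkt} still holds, and its first line shows that the whole sequence $a_b$ is now nonincreasing. Moreover,
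\begin{equation}\label{eq:star}
a_b=m_b+1\ge1\ \Longrightarrow\ \alpha_i\ge t_b\text{ for some }i\in A.
\end{equation}
Indeed, by minimality, lowering such an $a_b$ by one violates the constraint of some $i\in A$. This node has $\beta_i\ge b$ and $\alpha_i=t_{\beta_i}\ge t_b$.

Finally, multiply $\ba,\bb$ by $n!$ and repeat each $a_b$ exactly $n!$ times. This preserves monotonicity, \eqref{eq:kkt} and \eqref{eq:star}. Every nonzero $a_b$ is at most $d+1\le n$ and so divides $n!$. Hence each $\alpha_i\le\sum_ba_b$ is now a partial sum. Taking $N$ to be the number of nonzero $a_b$, we have (b).

\emph{The layers.} For $b>N$ we have $m_b\le0$. For $b\le N$ we have $m_b\ge0$ and $a_b\in\{m_b,m_b+1\}$, and we put $A_b=\{i\in A:\alpha_i\ge t_b\}$. A node $i\in A_b$ has $t_{\beta_i}\ge t_b>t_{b-1}$, so $\beta_i\ge b$. A node $i\in T_b\setminus A$ has $\alpha_i\ge t_{\beta_i}\ge t_b$. Therefore
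\[
L_b=(T_b\setminus A)\cup A_b,\qquad d_b=m_b+|A_b|.
\]
Together with \eqref{eq:star} this proves (a). By (b) and \eqref{eq:kkt}, every $i\in A$ satisfies $\alpha_i=\sum_{b:\,i\in A_b}a_b$.

For (c), put $u=k-|J|$. Choose $A'\subseteq A\setminus J$ of size $\min\{u,|A\setminus J|\}$, and let $u'=u-|A'|$. The first $|A'\cap A_b|$ terms of $\Gamma(u,d_b,a_b)$ equal $a_b$, because $d_b-i\ge m_b+1$ for $i<|A_b|$. The next $u'$ terms are at least $m_b,(m_b-1)^+,(m_b-2)^+,\dots$ in turn. Summing over $b$ gives
\[
\sum_{b=1}^N\Gamma(u,d_b,a_b)\ge\alpha(A')+\sum_{b\ge1}\phi(u',m_b).
\]
Either $u'=0$ or $J\cup A'\supseteq A$. In both cases
\[
\phi(u',m_b)\ge\phi\big(u',|T_b\setminus(J\cup A')|-r\big).
\]
Now \eqref{eq:cut}, applied to $J\cup A'$, gives \eqref{eq:layers}. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:code}}\label{app:code}

We use the fact that a fixed number of nonzero polynomials of bounded degree have a common non-root over any sufficiently large field.

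\emph{Construction.} Let $g$ be a common multiple of the $s_\ell$. Index the $\Delta=g^n$ coordinates of each entry by $z\in[g]^n$. Choose field elements $x_{i,y}$ and $\omega_{i,y}$, for $i\in[n]$ and $y\in[g]$, with all the $x_{i,y}$ distinct. We also require, for every $i$ and $\ell$, that the $g\times g$ matrix
\begin{equation}\label{eq:mat}
\big(x_{i,y}^p\,\omega_{i,y}^h\big)_{(p,h),\,y},\qquad 0\le p<s_\ell,\quad0\le h<g/s_\ell,
\end{equation}
be invertible. Its determinant is a nonzero polynomial, since different permutations contribute different monomials. So such a choice exists.

For all $z$, all $\ell$ and $0\le p<n-\kappa_\ell$, impose
\begin{equation}\label{eq:pc}
\sum_{i=1}^nx_{i,z_i}^pW_i^\ell(z)=\sum_{\ell'>\ell}\sum_{i=1}^nG^{\ell,\ell'}_{p,i}\,W_i^{\ell'}(z).
\end{equation}
The coefficients $G$ are chosen below and do not depend on $z$. With $G=0$, each row has the parity checks of \cite{YB}.

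\emph{Repair.} Fix $j$ and all coordinates of $z$ except $z_j$. Write $W_i^\ell[y]$ for the symbol with $z_j=y$, and put
\[
Y^\ell_{i,h}=\sum_{y=1}^g\omega_{j,y}^hW_i^\ell[y],\qquad0\le h<g/s_\ell.
\]
Each $i\in S_\ell$ sends these values. Over all choices of the fixed coordinates, this is $\Delta/s_\ell$ symbols.

We show by downward induction on $\ell$ that the newcomer learns all the $W_j^\ell[y]$, and also the $Y^\ell_{i,h}$ for \emph{every} $i\in[n]$. Multiply \eqref{eq:pc} by $\omega_{j,y}^h$, where $h<g/s_\ell$, and sum over $y$. The right side becomes a combination of values $Y^{\ell'}_{i,h}$ with $\ell'>\ell$. These are already known, because $g/s_\ell\le g/s_{\ell'}$.

Let $Q=[n]\setminus(S_\ell\cup\{j\})$, so that $n-\kappa_\ell=|Q|+s_\ell$. After subtracting the helpers' terms, the newcomer knows
\[
\sum_yf(x_{j,y})\,\omega_{j,y}^hW_j^\ell[y]+\sum_{i\in Q}f(x_{i,z_i})\,Y^\ell_{i,h}
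\]
for every polynomial $f$ of degree less than $|Q|+s_\ell$. Take $f(X)=X^p\pi(X)$, where $p<s_\ell$ and $\pi(X)=\prod_{i\in Q}(X-x_{i,z_i})$. The second sum vanishes. Inverting \eqref{eq:mat} gives each $\pi(x_{j,y})W_j^\ell[y]$, and $\pi(x_{j,y})\ne0$. Lagrange polynomials for the points $x_{i,z_i}$, $i\in Q$, then give the missing $Y^\ell_{i,h}$. This proves the first property for any $G$.

\emph{Reconstruction.} For each $z$, the solutions of \eqref{eq:pc} form a space $V_z$ of dimension $\sum_\ell\kappa_\ell$, since the Vandermonde matrices on the left have full row rank. Fix $z$ and a set of observed entries that satisfies \eqref{eq:rank}. Let $Z_\ell$ be the space of values of rows $\ell,\dots,R$ that solve the equations of these rows and vanish at the observed entries. Put $\nu_\ell=\dim Z_\ell$ and $\nu_{R+1}=0$.

The space $Z_\ell$ is isomorphic to the kernel of a matrix with $n-\kappa_\ell$ rows. This matrix has $n-k_\ell$ Vandermonde columns for the unobserved entries of row $\ell$. It has $\nu_{\ell+1}$ further columns for a basis of $Z_{\ell+1}$, and the coefficients $G^{\ell,\ell'}$ can give these columns any values. Choosing the coefficients for $\ell=R,\dots,1$ in turn, we can give every such matrix full rank. Then $\nu_\ell=(\nu_{\ell+1}+\kappa_\ell-k_\ell)^+$, and by \eqref{eq:rank},
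\[
\nu_1=\max_{0\le t\le R}\sum_{\ell\le t}(\kappa_\ell-k_\ell)\le\sum_\ell\kappa_\ell-M.
\]

The bound $\nu_1\le\sum_\ell\kappa_\ell-M$ is certified by a nonvanishing minor of the linear system defining $Z_1$. That minor is thus a nonzero polynomial in $G$. Over a large field, one choice of $G$ therefore gives the bound for all $z$ and all observed sets satisfying \eqref{eq:rank}. For each $z$, again because the field is large, some $M$-dimensional subspace of $V_z$ meets all the corresponding spaces $Z_1$ only in zero. The product of these subspaces over $z$ is the required code. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{th:st}}

We use the product-matrix code of \cite{RSK}. Let $X$ be a symmetric $e\times e$ matrix of data symbols, and let $\psi_1,\dots,\psi_n\in\F^e$ be Vandermonde vectors at distinct points. Call $X\psi_i$ the \emph{share} of node $i$. As linear forms in $X$, any $u$ shares have joint rank $\phi(u,e)$. Node $j$ can compute its share from the symbols $\psi_j^{\mathsf T}X\psi_i$ sent by any $e$ other nodes $i$ that hold theirs.

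\emph{Construction.} Take the layers of Theorem~\ref{th:layers}, and let one unit be $n!$ field symbols. Put $h_b=\min\{d_b,2a_b\}$ and $\theta_b=h_b/d_b\le1$. Layer $b$ has $\theta_bn!$ independent symmetric matrices of order $d_b$, so a share of the layer occupies $h_b$ units. Node $i$ stores its shares of the layers with $i\in L_b$. By \eqref{eq:fit} it has
\[
\mu_i=2\alpha_i-\sum_{b:\,i\in L_b}h_b\ge0
\]
units left. It fills them with generic linear combinations of the symbols in its shares of \emph{all} layers.

A newcomer obtains its share of each layer $b$ by downloading $\theta_b$ units from each of $d_b$ helpers in $L_b$. It then recomputes its content. By \eqref{eq:fit}, helper $i$ sends at most $\beta_i$.

\emph{Rank.} Rado's theorem \cite{Rado} implies that, if $c_i$ vectors are chosen from a subspace $V_i$ for each $i\in K$, the largest possible dimension of their span is
\[
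\min_{J\subseteq K}\Big(c(J)+\dim\sum_{i\in K\setminus J}V_i\Big).
\]
Over a large field, a generic choice attains this for all $K$ at once. Let $|K|=k$, and apply the formula modulo the shares that the nodes of $K$ store in full. The rank of the content of $K$, in units, is the minimum over $J\subseteq K$ of
\begin{equation}\label{eq:rado}
\mu(J)+\sum_b\theta_b\,\phi(u+j_b,d_b),
\end{equation}
where $u=k-|J|$ and $j_b=|J\cap L_b|$. It suffices to show that \eqref{eq:rado} is always at least $C$. We can then restrict the data to a subspace of $C$ units on which every set of $k$ nodes is injective.

Fix $J$. Since $d_b-j_b=|L_b\setminus J|-r$ is nonincreasing, there is a $c\in\{0,\dots,N\}$ such that $u+j_b\le d_b$ exactly when $b\le c$. For $b>c$,
\begin{equation}\label{eq:late}
\theta_b\,\phi(u+j_b,d_b)=h_b(d_b+1)/2\ge v_b.
\end{equation}
For $b\le c$ we claim that
\begin{equation}\label{eq:early}
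j_b(2a_b-h_b)+\theta_b\,\phi(u+j_b,d_b)\ge j_ba_b+\Gamma(u,d_b,a_b).
\end{equation}
Write $a,e,j$ for $a_b,d_b,j_b$. If $h_b=2a$, then \eqref{eq:early} follows from $\phi(u+j,e)\ge(u+j)e/2$ and \eqref{eq:Gamma}. Otherwise $h_b=e$ with $a\le e<2a$, and the left side minus the right side equals
\[
\sum_{i=0}^{u-1}(e-a-i)^++\sum_{i=u}^{u+j-1}(a-i).
\]
Negative terms have $a<i\le e-1$, so their total is at least $-\binom{e-a}2$. If there is one, then every index $i<e-a$ occurs and contributes at least $e-a-i$. These contributions total at least $\binom{e-a+1}2$, which proves \eqref{eq:early}.

Let $\tau_i=\sum_{b:\,i\in L_b}a_b\le\alpha_i$. Since $h_b\le2a_b$,
\[
\mu(J)\ge\sum_{i\in J}(\alpha_i-\tau_i)+\sum_{b\le c}j_b(2a_b-h_b).
\]
Also $\sum_{b\le c}j_ba_b=\sum_{i\in J}\min\{\tau_i,t_c\}$, and
\[
\alpha_i-\tau_i+\min\{\tau_i,t_c\}\ge\min\{\alpha_i,t_c\}.
\]
With \eqref{eq:late} and \eqref{eq:early}, this shows that \eqref{eq:rado} is at least
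\[
\sum_{i\in J}\min\{\alpha_i,t_c\}+\sum_{b\le c}\Gamma(u,d_b,a_b)+\sum_{b>c}v_b.
\]
Put $J_0=\{i\in J:\alpha_i\le t_c\}$ and $u_0=k-|J_0|$. The first sum equals $\alpha(J_0)+(u_0-u)t_c$, and
\[
\Gamma(u,d_b,a_b)+(u_0-u)a_b\ge\Gamma(u_0,d_b,a_b).
\]
Using \eqref{eq:Gamma} for $b>c$, the whole expression is at least $\alpha(J_0)+\sum_b\Gamma(u_0,d_b,a_b)$. By \eqref{eq:layers}, this is at least $C$. \hfill$\blacksquare$

\end{document}
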